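# Polynomial Time Learnability of LL(k) Languages from a Minimally Adequate Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishizaka proved that simple deterministic languages can be learned in polynomial time from membership queries and extended equivalence queries, whose conjectures need not be deterministic. We strengthen this theorem in two ways. First, for every fixed $k$ and alphabet, all LL($k$) languages can be learned from membership queries and ordinary equivalence queries. Every conjecture is an LL($k$) grammar, and the time is polynomial in the number $n$ of nonterminals of the target grammar and the length of the longest counterexample. Second, simple deterministic languages can be learned in polynomial time with at most $2n$ ordinary equivalence queries, however long the counterexamples are. This number is optimal up to a constant factor.

**Keywords.** Language learning, Minimally adequate teacher, LL($k$) grammars, Simple deterministic languages, Query complexity.

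## 1. Introduction

We study the exact learning of languages that can be parsed deterministically from the top down. Ishizaka (1990) gave a polynomial time algorithm for the simple deterministic languages (SDLs). It uses membership queries and *extended* equivalence queries, which may conjecture any context-free grammar in 2-standard form. For a target with $n$ nonterminals and counterexamples of length at most $\ell$, his bound on the number of equivalence queries is $O(|\Sigma|n^3\ell^6)$. He asked whether ordinary equivalence queries suffice, and he pointed to the narrowness of the class and the size of the bound as further limitations.

We address the type of query, the class, and the number of equivalence queries. Theorem 4 shows that the LL($k$) languages are learnable in polynomial time with LL($k$) conjectures. The LL(1) languages already include all SDLs and all regular languages, and the class grows strictly with $k$ (Kurki-Suonio, 1969). Theorem 13 shows that SDLs are learnable with at most $2n$ conjectures, each a simple deterministic grammar in 2-standard form. It therefore contains Ishizaka's theorem. Theorem 16 shows that $\Omega(n)$ conjectures are necessary.

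The other published polynomial time algorithms for SDLs that we know of need additional help. Yokomori (1988) uses queries about prefixes and about the equality of derivatives. Tajima, Tomita and Wakatsuki (2000) and Tajima, Tomita, Wakatsuki and Terada (2004) are given a representative sample in advance. Tajima and Kikui (2014) assume a special distribution of examples. Shirakawa and Yokomori (1993) and Clark (2010) use only membership and equivalence queries, but for different classes, defined by conditions on the contexts of strings.

Several of our ingredients come from earlier work. The model that we attach to a substring generalizes the one in Ishizaka's Lemma 8, and we count positive counterexamples in Section 4 as in his Lemma 12. The growing set of test strings follows Angluin (1987). Splitting an equation between products goes back to Korenjak and Hopcroft (1966), and the elimination of candidate equations is used by Hirshfeld, Jerrum and Moller (1996). Our nonterminals approximate indecomposable factors, like the primes of Bastien, Czyzowicz, Fraczak and Rytter (2006).

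With lookahead, factorization into such factors is no longer unique. For example, $a^*(ba^*)^*=b^*(ab^*)^*$. The main new step, Lemma 11, does without uniqueness. It shows that a factor which merely *appears* indecomposable on the current tests depends on a bounded part of the parser's stack.

## 2. Preliminaries

### 2.1. Strings, windows and codes

Let $\Sigma$ be an alphabet and $\epsilon$ the empty string. For a language $A$, put $x^{-1}A=\{y\mid xy\in A\}$ and $Az^{-1}=\{y\mid yz\in A\}$.

Fix $k\ge0$. The *window* $\lfloor t\rfloor$ of a string $t$ is its prefix of length $k$, or $t$ itself if $|t|<k$. Let $\Omega$ be the set of all windows. For $E\subseteq\Omega$, put $[E]=\{t\mid\lfloor t\rfloor\in E\}$. Note that $\lfloor yt\rfloor=\lfloor y\lfloor t\rfloor\rfloor$.

Let $E,E'\subseteq\Omega$ be nonempty. A language $K$ is a *code of type* $(E,E')$ if

1. $K[E']\subseteq[E]$, and
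2. $yt=y't'$ with $y,y'\in K$ and $t,t'\in[E']$ implies $y=y'$.

For $k=0$ there is only one type, and the codes are the prefix-free languages. The following properties are immediate from the definition.

**Proposition 1.** Let $K$ be a code of type $(E,E')$, and let $R\subseteq[E']$.

(a) If $K'$ is a code of type $(E',E'')$, then $KK'$ is a code of type $(E,E'')$.

(b) If $x\in K$, then $x^{-1}(KR)\cap[E']=R$.

(c) Every $y^{-1}K$ is a code of type $(\Omega,E')$.

(d) If all strings of $K$ have length at least $k$ and $\emptyset\ne D\subseteq\Omega$, then $K\cap[D]$ is a code of type $(D,E')$, and $KR\cap[D]=(K\cap[D])R$.

For a language $A$, define $\min_{E,E'}(A)$ by induction on length. It contains $y$ if and only if

- $y\in A$ and $y[E']\subseteq[E]$, and
- there is no factorization $y=y'q$ with $q\ne\epsilon$, $y'\in\min_{E,E'}(A)$ and $q[E']\cap[E']\ne\emptyset$.

This set is always a code of type $(E,E')$. Whether it contains $y$ can be computed in polynomial time once we know which prefixes of $y$ lie in $A$.

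**Proposition 2.** Let $K$ be a code of type $(E,E')$, let $R\subseteq[E']$, and let $z\in R$ have no proper suffix in $R$. Then $\min_{E,E'}((KR)z^{-1})=K$.

*Proof.* Suppose that the two sides agree on the proper prefixes of $y$. If $y\in K$, then $y$ meets the conditions above because $K$ is a code. Suppose that $y\notin K$ and $yz=y'r$ with $y'\in K$ and $r\in R$. Since $r$ is not a proper suffix of $z$, we have $y=y'q$ with $q\neq\epsilon$. Both $z$ and $qz=r$ lie in $[E']$, so $y$ is excluded. ∎

### 2.2. LL(k) grammars and SDGs

Let $G=(N,\Sigma,P,S)$ be a context-free grammar. Derivations are leftmost, and $L(\gamma)$ is the set of terminal strings derivable from $\gamma$. A symbol is *nullable* if it derives $\epsilon$. For $k\ge1$, the grammar is LL($k$) if
$$S\Rightarrow^*uA\gamma\Rightarrow u\alpha\gamma\Rightarrow^*ut,\qquad S\Rightarrow^*uA\gamma\Rightarrow u\alpha'\gamma\Rightarrow^*ut',\qquad\lfloor t\rfloor=\lfloor t'\rfloor$$
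together imply $\alpha=\alpha'$. We allow $\epsilon$-productions and assume no normal form.

We view a derivation of $w$ as a *computation* leading from the configuration $(\epsilon,S)$ to $(w,\epsilon)$. A move takes $(u,A\gamma)$ to $(u,\alpha\gamma)$ for a production $A\to\alpha$, or takes $(u,a\gamma)$ to $(ua,\gamma)$. Put $E_\gamma=\{\lfloor t\rfloor\mid t\in L(\gamma)\}$. The next proposition restates standard facts (see Rosenkrantz & Stearns, 1970).

**Proposition 3.** Let $G$ be LL($k$).

(a) If $ut,ut'\in L(G)$ and $\lfloor t\rfloor=\lfloor t'\rfloor$, then computations for these strings make the same moves as long as the string read is a prefix of $u$.

(b) If $(u,\beta\gamma)$ occurs in a computation, then $L(\beta)$ is a code of type $(E_{\beta\gamma},E_\gamma)$.

*Proof.* For (a), the first differing move would violate the LL($k$) condition.

For (b), the first condition on codes is clear. If the second fails, there are $y,yq\in L(\beta)$ with $q\ne\epsilon$, and $t,t'\in L(\gamma)$ with $\lfloor qt\rfloor=\lfloor t'\rfloor$. Continue from $(u,\beta\gamma)$ in two ways, deriving $y\cdot t'$ and $yq\cdot t$. The first computation reaches $(uy,\gamma)$. In the second, the stack remains longer than $\gamma$ until $uyq$ has been read. This contradicts (a). ∎

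A *simple deterministic grammar* (SDG) has only productions $A\to a\alpha$ with $a\in\Sigma$ and $\alpha\in N^*$, and at most one for each pair $(A,a)$. It is in *2-standard form* if always $|\alpha|\le2$. An SDL is the language of an SDG, and every SDL has an SDG in 2-standard form. An SDG is unambiguous, each $L(A)$ is prefix-free, and $S\Rightarrow^*u\gamma$ with $\gamma\in N^*$ implies $u^{-1}L(G)=L(\gamma)$ (see Ishizaka, 1990, Propositions 1–4).

### 2.3. Types of queries

Let $L$ be the target language. A *membership query* asks whether a given string is in $L$. An *equivalence query* presents a grammar $H$ from the target class. The teacher either confirms that $L(H)=L$ or returns a counterexample of its own choice. The counterexample is *positive* if it lies in $L-L(H)$ and *negative* if it lies in $L(H)-L$. A teacher answering both kinds of query is *minimally adequate* (Angluin, 1987).

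## 3. The learning algorithm

**Theorem 4.** Fix $k\ge1$ and an alphabet $\Sigma$. There is a deterministic algorithm that learns every LL($k$) language $L\subseteq\Sigma^*$ from membership and equivalence queries. All its conjectures, including its output, are LL($k$) grammars. At every moment, the time used is polynomial in $n$ and $\ell$, where $n$ is the least number of nonterminals of an LL($k$) grammar for $L$ and $\ell$ is the length of the longest counterexample so far.

The definitions below, Lemmas 5–8 and Lemma 9(b) are also valid for $k=0$ when $L$ is prefix-free. We use that case in Section 4.

### 3.1. An outline of the algorithm

The algorithm keeps a *table* $(V,T)$. It consists of a finite nonempty sample $V\subseteq L$ and a finite set $T\supseteq V$ of test strings.

A *cut* is a triple $c=(u,E,t)$ with $ut\in V$ and $\lfloor t\rfloor\in E\subseteq\Omega$. It stands for the language
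$$R_c=u^{-1}L\cap[E].$$
A *block* is a pair $b=(c,d)$ of cuts of the form $c=(u,E,xz)$ and $d=(ux,E',z)$. Its *content* is $x(b)=x$, its *type* is $(E,E')$, and it is *trivial* if $c=d$. The product of blocks $(c,e)$ and $(e,d)$ is $(c,d)$.

Let $\tilde z$ be the shortest suffix of $z$ in $R_d$. The *model* of $b$ is the code
$$M(b)=\min\nolimits_{E,E'}(R_c\tilde z^{-1}).$$
The languages $R_c$ and $M(b)$ do not change when the table grows. Membership in them can be decided in polynomial time by membership queries to $L$.

The *equations of $V$* are the statements
$$R_c=M(b)R_d,\qquad M(b)=M(b'),\qquad M(b)=M(b')M(b''),$$
where $b=(c,d)$, $b'$ and $b''$ range over all blocks. Many of them are false, and we can test them only on finitely many strings.

Let $F$ consist of the strings $ys$, where $y$ is a substring of a member of $V$ and $|s|\le k$. Let $W_0$ be the set of substrings of members of $T$. In both cases the empty substring is included. Put
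$$W_1=FW_0F,\qquad W_2=FW_1F.$$
Write $A\equiv_iB$ if $A\cap W_i=B\cap W_i$. An equation $A=B$ *survives* if $A\equiv_0B$. The table is *saturated* if $A\equiv_2B$ for every surviving equation.

To *saturate* a table, we search for a surviving equation and a string in $W_2$ on which its sides differ. We add that string to $T$ and repeat until there is no such pair. Each addition eliminates an equation permanently.

Section 3.3 constructs a grammar $H(V,T)$ from a saturated table.

**The Learning Algorithm**

```
Conjecture a grammar for the empty language; halt if it is correct.
Let w be the counterexample. V := {w}. T := {w}. Saturate (V,T).
loop
   Conjecture H(V,T); if it is correct, output it and halt.
   Let w be the counterexample. T := T ∪ {w}.
   if w is negative then
      saturate (V,T)
   else
      saturate (V ∪ {w}, T)
      if no equation of V was eliminated in this round then V := V ∪ {w}
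```

If $(V\cup\{w\},T)$ is saturated, then so is $(V,T)$, which has fewer equations and a smaller $W_2$. Hence every conjecture comes from a saturated table.

### 3.2. Factoring with a saturated table

Each $W_i$ is closed under substrings. Therefore $\equiv_i$ is preserved by concatenation, by intersection with a fixed language, and by $\min_{E,E'}$. Moreover,
$$A\equiv_{i+1}B\ \text{ implies }\ y^{-1}Az^{-1}\equiv_iy^{-1}Bz^{-1}\qquad(y,z\in F).$$
We use these rules without further comment. From now on the table is saturated.

A block $b=(c,d)$ is *admissible* if $x(b)\in M(b)$ and $R_c\equiv_0M(b)R_d$. Two admissible blocks are *similar*, written $b\sim b'$, if they have the same type and $M(b)\equiv_0M(b')$. By saturation, both equations then hold with $\equiv_2$.

**Lemma 5.** Let $c=(u,E,t)$ be a cut, $K$ a code of type $(E,E')$, and $R\subseteq[E']$. Suppose that $R_c\equiv_{i+1}KR$, where $i\in\{0,1\}$. Then $t=xz$ for unique $x\in K$ and $z\in R$. With $d=(ux,E',z)$, the block $b=(c,d)$ is admissible, and
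$$R_d\equiv_iR,\qquad M(b)\equiv_iK.$$
If $R_c=KR$, then $R_d=R$ and $M(b)=K$.

*Proof.* The factorization exists because $t\in R_c\cap W_0$, and it is unique because $K$ is a code. Since $x[E']\subseteq[E]$, Proposition 1(b) gives
$$R_d=x^{-1}R_c\cap[E']\equiv_ix^{-1}(KR)\cap[E']=R.$$
All suffixes of $z$ are in $W_0$, so $\tilde z$ is also the shortest suffix of $z$ in $R$. By Proposition 2,
$$M(b)\equiv_i\min\nolimits_{E,E'}((KR)\tilde z^{-1})=K.$$
Hence $x\in M(b)$ and $R_c\equiv_0M(b)R_d$. If $R_c=KR$, every step is an equality. ∎

Two special cases will be useful. Taking $K=\{\epsilon\}$ shows that trivial blocks are admissible with model $\{\epsilon\}$. Consequently, a block similar to a trivial block is trivial. Taking $K=L$ and $R=\{\epsilon\}$ shows that, for $w\in V$, the block
$$b_w=((\epsilon,\Omega,w),(w,\{\epsilon\},\epsilon))$$
is admissible with model $L$.

**Lemma 6.** Let $b=b_1b_2$, where $b_1$ and $b_2$ are admissible.

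(a) The block $b$ is admissible, and $M(b)\equiv_2M(b_1)M(b_2)$.

(b) If $b'\sim b$, then $b'=b_1'b_2'$ with $b_1'\sim b_1$ and $b_2'\sim b_2$.

*Proof.* (a) For $b=(c,d)$ we have $R_c\equiv_2M(b_1)M(b_2)R_d$. The code $M(b_1)M(b_2)$ contains $x(b)$. Apply Lemma 5, and then saturation.

(b) Let $b'=(c',d')$. By (a), $x(b')=x_1x_2$ with $x_j\in M(b_j)$, and
$$R_{c'}\equiv_2M(b_1)\bigl(M(b_2)R_{d'}\bigr).$$
Lemma 5 with $i=1$ gives a block $(c',e')\sim b_1$ with content $x_1$, and $R_{e'}\equiv_1M(b_2)R_{d'}$. Lemma 5 with $i=0$ now gives $(e',d')\sim b_2$. ∎

Two admissible blocks starting at the same cut need not be factors of one another. The next lemma gives a sufficient condition.

**Lemma 7.** Let $b=(c,e)$ and $b'=(c,d)$ be admissible, and let $y\in M(b)\cap F$. Suppose that no string of $M(b')$ is a prefix of a string in $y\Sigma^k$. Then $(e,d)$ is an admissible block, so that $b'=b\,(e,d)$.

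*Proof.* Put $K=M(b)$ and $J=M(b')$, with types $(E,E_e)$ and $(E,E_d)$. We have $KR_e\equiv_2JR_d$. Apply the operation $A\mapsto y^{-1}A\cap[E_e]$ to both sides.

The left side becomes $R_e$. No prefix of $y$ is in $J$, and all strings of $y^{-1}J$ are longer than $k$. By Proposition 1(c,d), the right side therefore becomes $J'R_d$, where $J'=y^{-1}J\cap[E_e]$ is a code of type $(E_e,E_d)$. Thus
$$R_e\equiv_1J'R_d,\qquad\text{and hence}\qquad JR_d\equiv_1KJ'R_d.$$

Let $z$ be the last component of $d$, and let $\tilde z$ be its shortest suffix in $R_d$. Apply $A\mapsto\min_{E,E_d}(A\tilde z^{-1})$ to the second relation. Proposition 2 gives $J\equiv_0KJ'$.

Consequently $x(b')=xx'$ with $x\in K$ and $x'\in J'$. Since $x'z\in[E_e]$ and $K$ is a code, $x=x(b)$. So $(e,d)$ is a block with content $x'$. It is admissible by Lemma 5, applied to $R_e\equiv_1J'R_d$. ∎

We next remove the first letter of a block. Let $b=(c,d)$ be admissible of type $(E,E')$, with content $ax$, where $a\in\Sigma$ and $c=(u,E,axz)$. Put $D=E'$ if $\epsilon\in M(b)$, and $D=\emptyset$ otherwise. Define $E_a$ by
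$$[E_a]=a^{-1}([E]-[D]),$$
and let $\partial b=((ua,E_a,xz),d)$.

**Lemma 8.** The pair $\partial b$ is an admissible block, and $M(\partial b)\equiv_0a^{-1}M(b)$. If $b\sim b'$ and both contents begin with $a$, then $\partial b\sim\partial b'$.

*Proof.* Since $M(b)$ is a code, $(M(b)-\{\epsilon\})[E']\subseteq[E]-[D]$. Hence $a^{-1}M(b)$ is a code of type $(E_a,E')$, and $c_a=(ua,E_a,xz)$ is a cut. Also
$$R_{c_a}=a^{-1}(R_c-[D])\equiv_1a^{-1}(M(b)R_d-[D])=(a^{-1}M(b))R_d.$$
Lemma 5 gives the first assertion. If $b\sim b'$, the two blocks define the same $E_a$, and $a^{-1}M(b)\equiv_0a^{-1}M(b')$ by saturation. ∎

### 3.3. Generating nonterminals and productions

An *atom* is a nontrivial admissible block that is not a product of two nontrivial admissible blocks. By Lemma 6(b), every block similar to an atom is an atom.

A nontrivial admissible block either has nonempty content or has type $(E,E')$ with $E'\subsetneq E$. Repeated splitting therefore expresses any admissible block $b$ as a product of at most $(|x(b)|+1)|\Omega|$ atoms. Choose one such factorization, and let $\langle b\rangle$ be the string of the similarity classes of its atoms. For trivial $b$, this string is empty.

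The nonterminals of $H=H(V,T)$ are the similarity classes of atoms and a start symbol $S_H$. Its productions are:

1. $S_H\to\langle b_w\rangle$, for one chosen $w\in V$.
2. $X\to\epsilon$, if the models of the atoms in $X$ contain $\epsilon$.
3. $X\to a\langle\partial b\rangle$, for each class $X$ and letter $a$ such that some atom in $X$ has content beginning with $a$. One such atom $b$ is chosen.

All choices are made by a fixed rule. Thus, for a given target, $H$ depends only on $V$ and the set of surviving equations.

**Lemma 9.** (a) For $k\ge1$, the grammar $H$ is LL($k$). (b) $L(H)\cap T\subseteq L$.

*Proof.* (a) Let $X$ have type $(E,E')$. In a production $X\to a\langle\partial b\rangle$, the types of the symbols of $\langle\partial b\rangle$ form a chain from $E_a$ to $E'$. If $X\to\epsilon$ is present, then $E'\subseteq E$. Induction on derivations gives $L_H(X)[E']\subseteq[E]$. It also gives $y[E']\subseteq[E]-[D]$ whenever the derivation of $y$ from $X$ starts with a production of the third kind.

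In a sentential form $uX\gamma$, the types in $\gamma$ form a chain from $E'$ to $\{\epsilon\}$, so $L_H(\gamma)\subseteq[E']$. Suppose that $X\to\epsilon$ is present. If it is applied, the remaining input has its window in $E'$. If another production is applied, the window is outside $D=E'$. Finally, the productions of the third kind for $X$ begin with distinct letters. So the window determines the production.

(b) We show, by induction on the length of the derivation, that $X\Rightarrow^*y$ and $y\in W_0$ imply $y\in M(b)$ for all $b\in X$. This is clear for $X\to\epsilon$. Otherwise $X\Rightarrow a\langle\partial b\rangle\Rightarrow^*ay'$ for some $b\in X$. The induction hypothesis and Lemma 6(a) give $y'\in M(\partial b)$. Lemma 8 gives $ay'\in M(b)$, and similarity gives the same for the other members of $X$.

By Lemma 6(a) again, every string of $W_0$ derived from $\langle b_w\rangle$ lies in $M(b_w)=L$. ∎

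### 3.4. Correctness and complexity

The remaining task is to bound the size of the sample. Let $k\ge1$, and let $G_0$ be an LL($k$) grammar for $L$ with $n$ nonterminals.

A *position* of $w\in L$ is a pair $(v,t)$ with $vt=w$. We assign it a *signature*, which is used only in the analysis. Write $v=up$ with $|p|=\min(k,|v|)$. Let $(u,\gamma)$ be the first configuration in the computation for $w$ in which $u$ has been read. Then
$$v^{-1}L=p^{-1}L(\gamma).$$
This is immediate if $u=\epsilon$, and it follows from Proposition 3(a) otherwise. There are two cases.

*Short case.* If $\gamma$ contains fewer than $5k$ occurrences of non-nullable symbols, terminals included, the signature is $(v^{-1}L,\lfloor t\rfloor)$.

*Long case.* Otherwise write $\gamma=\beta_0\beta_1\gamma'$, where $\beta_0$ ends at the $2k$-th such occurrence and $\beta_1$ ends at the $5k$-th. Put
$$K_0=p^{-1}L(\beta_0),\quad K_1=L(\beta_1),\quad E_0=E_{\beta_1\gamma'},\quad E_1=E_{\gamma'}.$$
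The signature is $(K_0,K_1,E_0,E_1,\lfloor t\rfloor)$. By Propositions 1(c) and 3(b), $K_0$ and $K_1$ are codes of types $(\Omega,E_0)$ and $(E_0,E_1)$. Their strings have length at least $k$ and $3k$, respectively, and
$$v^{-1}L=K_0K_1R\quad\text{for some }R\subseteq[E_1].\tag{1}$$

**Lemma 10.** For fixed $k$ and $\Sigma$, the number $s$ of signatures is $O(n^{5k|\Omega|})$.

*Proof.* Let $A\delta$ be a suffix of $\gamma$, where $A$ is nullable and also derives a nonempty string. This suffix is the whole stack at some point of the computation. Hence $L(A)$ is a code of type $(E_{A\delta},E_\delta)$, which forces $E_\delta\subsetneq E_{A\delta}$.

Delete from $\gamma$ all symbols that derive only $\epsilon$. This changes none of the languages above. Every remaining run of nullable symbols has length less than $|\Omega|$. The signature is therefore determined by a string of at most $5k|\Omega|$ grammar symbols, together with $p$, $\lfloor t\rfloor$ and, in the long case, $E_1$. ∎

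**Lemma 11.** Let $(v,t)$ and $(v',t')$ be positions of sample strings with the same signature. Let $b$ be an atom starting at a cut $c=(v,E,t)$, with content beginning with a letter $a$. Then an atom similar to $b$ starts at $c'=(v',E,t')$, and its content begins with $a$.

*Proof.* Since $\lfloor t\rfloor=\lfloor t'\rfloor$, the triple $c'$ is a cut. Let $b=(c,e)$ have type $(E,E')$. We claim that
$$R_{c'}\equiv_2M(b)Q\quad\text{for some }Q\subseteq[E'].\tag{2}$$
In the short case $R_{c'}=R_c$, and we take $Q=R_e$.

In the long case put $J_0=K_0\cap[E]$ and $J=J_0K_1$. These are codes of types $(E,E_0)$ and $(E,E_1)$. By (1) and Proposition 1(d),
$$R_c=JR,\qquad R_{c'}=JR'$$
for some $R,R'\subseteq[E_1]$. Lemma 5 gives admissible blocks $b_0$ and $b_1$ starting at $c$, with $M(b_0)=J_0$ and $M(b_1)=J$. Put $x_0=x(b_0)$. This string is nonempty.

Some $y\in M(b)$ is a prefix of a string in $x_0\Sigma^k$. Otherwise Lemma 7, applied with the string $x_0$, would write $b$ as $b_0$ times an admissible block. The second factor would be nontrivial, because $x_0\notin M(b)$. This is impossible for an atom. Fix such a $y$, and note that $y\in F$.

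No string of $J$ is a prefix of a string in $y\Sigma^k$. Suppose that $j_0j_1$ were, with $j_0\in J_0$ and $j_1\in K_1$. Since $|j_1|\ge3k$,
$$|j_0|+k\le|y|-k\le|x_0|.$$
So $j_0\lfloor j_1\rfloor$ is a prefix of $y$, hence of $x_0$, and hence of $t$. Also $\lfloor j_1\rfloor\in E_0$. Thus $t$ lies in both $j_0[E_0]$ and $x_0[E_0]$, with $j_0\ne x_0$. This contradicts the fact that $J_0$ is a code.

Lemma 7, applied with the string $y$, now gives $b_1=b\,b_2$ with $b_2$ admissible. By Lemma 6(a), $J\equiv_2M(b)M(b_2)$. This proves (2) with $Q=M(b_2)R'$.

By (2) and Lemma 5, a block $b'\sim b$ starts at $c'$, and it is an atom. If its content were empty, then $\epsilon\in M(b)$ and $\lfloor t\rfloor=\lfloor t'\rfloor\in E'$. The string $t$ would lie in both $[E']$ and $x(b)[E']$, which is impossible because $M(b)$ is a code. So the content of $b'$ begins with the first letter of $t'$, which is $a$. ∎

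**Lemma 12.** Let $w\in L$, and let $(V\cup\{w\},T)$ be saturated. If every signature of a position of $w$ occurs at a position of a string in $V$, then $H(V,T)$ generates $w$.

*Proof.* For blocks of $V$, admissibility, similarity and being an atom mean the same in $(V,T)$ as in $(V\cup\{w\},T)$. We apply the preceding lemmas in the larger table.

We show that $\langle b\rangle\Rightarrow^*x(b')$ whenever $b$ is a block of $V$ and $b'\sim b$ is a block of $w$. The proof is by induction on $|x(b')|$. Trivial blocks need no argument.

Let $b=b_1\cdots b_r$ be the chosen factorization into atoms, with classes $X_1,\dots,X_r$. By Lemma 6, $b'=b_1'\cdots b_r'$ with $b_i'\sim b_i$. It suffices to derive $x(b_i')$ from $X_i$.

If $x(b_i')=\epsilon$, then $X_i\to\epsilon$ is a production. Otherwise $x(b_i')$ begins with some letter $a$. By Lemma 11, the class $X_i$ contains an atom of $V$ whose content begins with $a$. Hence there is a production $X_i\to a\langle\partial b''\rangle$ with $b''\sim b_i'$. Lemma 8 gives $\partial b''\sim\partial b_i'$, and the induction hypothesis applies to this pair.

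Finally, take for $b$ the block used in the start production, and take $b'=b_w$. ∎

*Proof of Theorem 4.* Every conjecture is LL($k$) by Lemma 9(a), and the algorithm halts only with a correct one.

Suppose that a positive counterexample $w$ is added to $V$. No equation of the old sample was eliminated in that round. Hence the grammar built from the old sample and the new test set is the one just conjectured, and it does not generate $w$. By Lemma 12, $w$ contributes a new signature. Thus $|V|\le s$ throughout.

After a negative counterexample the grammar changes, by Lemma 9(b), so an equation of $V$ has been eliminated. The same is true, by construction, after a positive counterexample that is not added to $V$.

Every table considered so far has at most $B=(s+1)(\ell+1)^24^{|\Omega|}$ blocks and at most $q=3B^3$ equations. Since $V$ and $T$ only grow, there have been at most $s+q+1$ counterexamples, counting the current one. Each saturation adds at most $q$ strings, so
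$$|T|\le(s+q+1)(q+1).$$
A string added during saturation is at most $4(\ell+k)$ longer than the longest string already in $T$. Hence all test strings have length at most $\ell+4(\ell+k)|T|$.

It follows that $W_2=F^2W_0F^2$ can be listed in polynomial time, and that every equation can be evaluated on it in polynomial time. The construction of $H$ is polynomial as well. Lemma 10 completes the proof. ∎

## 4. The number of equivalence queries for SDLs

Without lookahead, factorization into atoms is unique. This lets us remove $\ell$ from the number of equivalence queries.

**Theorem 13.** There is a deterministic algorithm that learns every SDL $L$ from membership queries and at most $2n$ equivalence queries, where $n$ is the least number of nonterminals of an SDG in 2-standard form for $L$. Every conjecture is an SDG in 2-standard form. At every moment, the time used is polynomial in $n$, $|\Sigma|$ and the length $\ell$ of the longest counterexample so far.

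### 4.1. The algorithm without lookahead

Let $G_0$ be such a grammar with $n$ nonterminals. Use the construction of Section 3 with $k=0$, so that cuts are just positions. A nontrivial admissible block has nonempty content and a prefix-free model. Hence $H$ has no $\epsilon$-productions.

If two admissible blocks start at the same position, the shorter is a left factor of the longer. This is Lemma 7, with $y$ the shorter content. The block from any position to the end of its string is admissible by Lemma 5. So exactly one atom starts at each *nonfinal* position $(u,t)$, meaning one with $t\ne\epsilon$, and factorization into atoms is unique. With Lemmas 6 and 8, this gives, for admissible blocks,
$$\langle b_1b_2\rangle=\langle b_1\rangle\langle b_2\rangle,\qquad b\sim b'\text{ implies }\langle b\rangle=\langle b'\rangle,\qquad\langle b\rangle\Rightarrow_Ha\langle\partial b\rangle.\tag{3}$$
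The last relation applies when $x(b)$ begins with $a$.

Apart from its start production $S_H\to\sigma$, the grammar $H$ is an SDG. We convert it to 2-standard form before conjecturing it. Introduce a nonterminal $Z_\gamma$ for each nonempty suffix $\gamma$ of $\sigma$, or of the string $\alpha$ in a production $X\to a\alpha$. Take $Z_\sigma$ as the start symbol. For each $Z_{X\gamma}$ and each production $X\to a\alpha$, include
$$Z_{X\gamma}\to aZ_\alpha Z_\gamma,$$
omitting $Z_\epsilon$. Replacing each $Z_\gamma$ by $\gamma$ matches the derivations of the two grammars step by step. The result is thus an equivalent SDG of polynomial size.

**Lemma 14.** There are at most $n$ classes of atoms. Moreover, $H$ generates every string whose derivation in $G_0$ uses only productions that occur in derivations of members of $V$.

*Proof.* Consider an occurrence of a nonterminal $A$ in the derivation of a sample string. By Lemma 5, its yield is the content of an admissible block $b$ with $M(b)=L(A)$. By (3), the string $\varphi(A)=\langle b\rangle$ does not depend on the occurrence.

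Such a block starts at every nonfinal position. Hence every class is the first symbol of some $\varphi(A)$, which proves the first assertion.

If $A\to a\alpha$ is used for a sample string, then (3) gives $\varphi(A)\Rightarrow_Ha\varphi(\alpha)$. Also $\varphi(S)=\sigma$. The second assertion follows. ∎

The next lemma uses the number of classes as a measure of progress. The number of primes plays a similar role in the equivalence algorithm of Czerwiński and Lasota (2010).

**Lemma 15.** Let $(V,T)$ and $(V',T')$ be saturated tables with $V\subseteq V'$ and $T\subseteq T'$, and let $H$ and $H'$ be their grammars. The second table has at least as many classes of atoms as the first. If $V=V'$ and the numbers are equal, then $L(H)=L(H')$.

*Proof.* Each table partitions the nonfinal positions of $V$ by the class of the atom starting there. Blocks of $V$ that are similar in the second table are admissible and similar in the first. By (3), their first atoms in the first table have the same class. So the second partition refines the first, which proves the inequality.

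Now suppose that $V=V'$ and the numbers are equal. Then the partitions coincide, and each class $X'$ of the second table corresponds to a class $X$ of the first. These two nonterminals have productions for the same letters, namely the letters read next at their common positions.

For $b\in X'$, define $\psi(X')=\langle b\rangle$, computed in the first table. By (3), $\psi$ is well defined, $\psi(X')$ begins with $X$, and $\psi$ maps the start string $\sigma'$ to $\sigma$. Also, each production $X'\to a\alpha$ satisfies $\psi(X')\Rightarrow_Ha\psi(\alpha)$.

Hence a stack $\beta$ of $H'$ can read a letter exactly when the stack $\psi(\beta)$ of $H$ can, and the resulting stacks again correspond under $\psi$. Since $\psi(\beta)$ is empty exactly when $\beta$ is, the languages are equal. ∎

*Proof of Theorem 13.* Begin by conjecturing the empty language. Let $C$ be the set of substrings, including $\epsilon$, of the positive counterexamples received so far. After each counterexample $w$, use membership queries to compute
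$$V=L\cap C\,\Sigma\,C\,C\,C.$$
Add $V$ and $w$ to $T$, saturate the table, and conjecture $H(V,T)$ in 2-standard form.

Call a nonterminal of $G_0$ *known* if it occurs in the derivation of a positive counterexample. Let $A\to aA_1\cdots A_r$, with $r\le2$, be a production whose nonterminals are all known. Then $A$ occurs in a context $(u,z)$ with $u,z\in C$, and each $A_i$ has a yield $y_i\in C$. The string $uay_1\cdots y_rz$ is in $V$, and its derivation uses this production.

By Lemma 14, the next positive counterexample must therefore involve a nonterminal that is not yet known. So there are at most $n$ positive counterexamples.

A negative counterexample leaves $V$ unchanged and changes $L(H)$, by Lemma 9(b). By Lemma 15 it increases the number of classes. That number is at least one, never decreases, and is at most $n$. So there are at most $n-1$ negative counterexamples. With the final query, the total is at most $2n$.

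The sample has polynomial size, and its strings have length at most $4\ell+1$. Saturation takes polynomial time, as in the proof of Theorem 4. ∎

### 4.2. A matching lower bound

We use an adversary argument of the kind applied to finite automata by Balcázar, Díaz, Gavaldà and Watanabe (1994).

**Theorem 16.** Let $c$ be a positive integer. Suppose that a deterministic algorithm learns all SDLs over $\{0,1\}$ and has, at every moment, made at most $(n(\ell+1))^c$ membership queries. Its conjectures may be arbitrary. Then, for every sufficiently large $n$, it can be forced to receive $\lfloor n/(4c+4)\rfloor$ counterexamples on a target that has an SDG in 2-standard form with at most $n$ nonterminals.

*Proof.* Put $h=2c+1$, $d=\lfloor\log_2n\rfloor-2$ and $r=\lfloor n/(2h+2)\rfloor$. Consider the languages
$$\{1^{i-1}0p_i\mid1\le i\le r\},\qquad p_1,\dots,p_r\in\{0,1\}^{hd}.$$

Each has an SDG in 2-standard form built as follows. Fewer than $2^{d+1}$ nonterminals generate the individual nonempty strings of length at most $d$. A chain of $h$ further nonterminals generates $p_i$. Each link reads one letter, calls the nonterminal for the next $d-1$ letters, and then calls the next link, if there is one. Another $r$ nonterminals read the prefixes $1^{i-1}0$. The total is at most $2^{d+1}+r(h+1)\le n$.

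For large $n$, all these strings are shorter than $n$, and each $p_i$ has $2^{hd}>(n/8)^h>n^{2c}+2$ possible values.

The adversary fixes the $i$-th string at the $i$-th equivalence query. It answers *yes* to a membership query only for strings already fixed. Its first $n^{2c}+1$ membership answers would be consistent with a language of the family, so the learner makes at most $n^{2c}$ such queries.

At the $i$-th equivalence query, for $i\le r$, there are therefore two candidates $v,v'$ for the $i$-th string that have not been denied. If the conjecture contains $v$, the adversary fixes $v'$. Otherwise it fixes $v$. In both cases it returns $v$ as a counterexample. All answers are consistent with the resulting language. ∎

## 5. Conclusion

For every fixed lookahead and alphabet, a minimally adequate teacher suffices to learn LL($k$) grammars in polynomial time. For SDLs, the number of equivalence queries needed by a deterministic polynomial time learner is $\Theta(n)$. Both upper bounds rest on saturation, which lets the learner reason with equations between languages although it can only test them on strings. It supplies what we would otherwise need from derivative equivalence queries like those of Yokomori (1988).

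The running times have high degree, and we do not claim to improve the degree of Ishizaka's time bound. In Theorem 4 the degree depends on both $k$ and $|\Sigma|$. For targets without $\epsilon$-productions, the exponent in Lemma 10 drops to $5k$, but the number of cuts is still exponential in $|\Omega|$. We leave open whether the time can be made polynomial in $|\Sigma|$ for each fixed $k\ge1$, and whether the number of equivalence queries in Theorem 4 can be made independent of $\ell$.
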